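# Between Gauss and Laplace: Private Summation with Two Shuffled Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private summation of $n$ numbers in $[0,1]$ when every user sends exactly two messages through a shuffler. Balle, Bell, Gascón and Nissim (CRYPTO 2019) showed that one message gives mean squared error $\Theta(n^{1/3})$. They later obtained $O(n^{1/9})$ with two. A trusted curator achieves $O(\log(1/\delta)/\varepsilon^2)$ with Gaussian noise and $O(1/\varepsilon^2)$ with Laplace noise.

We prove three results. The first is a two-message protocol that is more accurate than the central Gaussian mechanism for small $\varepsilon$. For $\varepsilon\le 1/\log(1/\delta)$ its error is $O(\log\log(1/\delta)/\varepsilon^2)$, which is exponentially better in its dependence on $\delta$. The second is a lower bound of $\Omega(\log(1/\delta)/\varepsilon+\log\log(1/\delta)/\varepsilon^2)$ for every two-message protocol whose analyzer adds up a function of the messages. So the doubly logarithmic factor is optimal in this class, and Laplace accuracy is not attainable. The third is a lower bound for arbitrary analyzers in terms of their memory.

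## 1 Introduction

In the shuffle model of differential privacy [4, 5], users randomize their own data and submit the results anonymously. The hope is to approach the accuracy of a trusted curator while trusting only the anonymous channel. Each message must be encrypted and mixed separately, so the number of messages per user is a basic cost. The standard test problem is to sum $n$ numbers in $[0,1]$, with accuracy measured by mean squared error (MSE).

Balle et al. [2] settled the case of one message. Their protocol has a few users send input-independent values, a *privacy blanket*, and its MSE is $O_{\varepsilon,\delta}(n^{1/3})$. Their matching lower bound first shows that the analyzer may be assumed to add up a function of the messages.

More messages help. The split-and-mix protocol of Ishai et al. [13] gives the optimal MSE $O(1/\varepsilon^2)$ with $O(1+\log(1/\delta)/\log n)$ messages [3, 12]. The analysis in [3] needs at least four. Ghazi et al. [11] reach the same error with $1+o(1)$ messages in expectation, but some users send many more. For exactly two messages, the best published bound we know is $O_{\varepsilon,\delta}(n^{1/9})$ [3]. Takagi and Liew [15] recently matched the Gaussian mechanism with one message when $\varepsilon=O(\sqrt{\log n/n})$, a regime disjoint from ours.

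We ask how close two messages can come to the curator, as a function of all three parameters. Throughout, we write $L=\log(1/\delta)$ and assume that $n$ is large and

$$0<\varepsilon\le 1,\qquad \delta\le 1/n,\qquad L/\varepsilon\le n^{1/8}. \tag{1}$$

### 1.1 Overview of Our Results

**A protocol below the Gaussian error.** Theorem 4.1 gives an unbiased protocol with two messages of $O(\log n)$ bits and

$$\mathrm{MSE}=O\!\left(\Big(\frac1{\varepsilon^2}+\frac L\varepsilon\Big)\log\min\Big\{\frac2\varepsilon,L\Big\}\right).$$

All users run the same randomizer, and there are no public coins. The two messages are the endpoints of a randomly placed interval whose length is the input. A few blanket users send a very long interval instead. Such a long interval is only weakly private, but an ordinary user behaves like a small fraction of one and suffers only that fraction of its privacy loss.

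Additive sharing comes from [13] and binomial noise from [7]. Absorbing a changed input by correlated noise on several message values is the idea of [11]. The fractional argument in Lemma 3.2 is what takes the error below $L/\varepsilon^2$.

**A lower bound for summing analyzers.** Theorem 4.2 shows that if the analyzer adds up a function of the messages, then

$$\mathrm{MSE}=\Omega\!\left(\frac L\varepsilon+\frac{\log L}{\varepsilon^2}\right)$$

for every randomizer and every message length. In this class the optimal error is therefore $\Theta(\log L/\varepsilon^2)$ for $\varepsilon\le1/L$, and $\Theta(L)$ for constant $\varepsilon$.

Ghazi et al. [10] proved lower bounds of order $L$ for one message and for nonnegative infinitely divisible noise. Our proof of the first term compares moment generating functions, an idea used for pure differential privacy in [9].

**Other analyzers.** Theorem 5.1 extends the bound $\Omega(L/\varepsilon)$ to analyzers that sum modulo a large number, as split-and-mix does. It also gives $\Omega(L/(\varepsilon s))$ for any analyzer that reads the shuffled messages once using $s$ bits of memory.

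These results fall short of a complete answer in two ways. We have no lower bound of this kind for a nonlinear analyzer with unlimited memory. Also, for $1/L<\varepsilon\ll1$ our bounds differ by a factor $O(\log(1/\varepsilon))$.

## 2 Preliminaries

Logarithms are natural, and hidden constants are absolute. Message spaces are finite but may be arbitrarily large.

### 2.1 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two datasets differing in one entry satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. Equivalently, $\sum_v[P(v)-e^\varepsilon Q(v)]_+\le\delta$. For datasets differing in $k$ entries it follows that $P(E)\le e^{\varepsilon k}(Q(E)+k\delta)$.

Call an event *rare* if it has probability $O(\delta^2)$. By (1), a union of $O(n^2)$ events of probability $O(e^{-4L})$ is rare. We write $P\preceq_\lambda Q$ if

$$P(E)\le\lambda Q(E)+O(\delta^2)\quad\text{for all }E,$$

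and we use the same notation for random variables. The relation is preserved by mixtures and by post-processing. A bounded number of such relations with bounded $\lambda$ can be chained.

### 2.2 The Two-Message Shuffle Model

Each user applies the same randomizer to its input and obtains a pair of messages. The analyzer receives all $2n$ messages in uniformly random order. The protocol is private if this *view*, or equivalently the multiset of messages, is private. Our protocol labels each message as first or second, so it can also be run with two separate shufflers.

We use a basic form of the blanket argument.

**Lemma 2.1.** *Let $\nu$ be a distribution $\omega$ conditioned on an event $U$ of probability $p$, and let $Np\ge30L$. Let $Q$ be the law of the multiset of $N$ independent samples from $\omega$. Let $P$ be its law when one sample is drawn from $\nu$ instead. Then $P\preceq_2Q$ and $Q\preceq_2P$.*

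*Proof.* As in [2, Appendix A], the ratio $P/Q$ is the average of $\nu/\omega$ over the multiset. This is the number of samples in $U$ divided by $Np$. By Chernoff's bound it rarely leaves $[1/2,2]$ under either law. ∎

### 2.3 Accuracy

The MSE of a protocol with output $\hat S$ is $\sup_{\vec x}\mathbb E(\hat S-\sum_ix_i)^2$. An analyzer is *summing* if $\hat S=\sum_yf(y)$, where $y$ ranges over the received messages and $f$ is any real function. Additive constants can be absorbed into $f$. Asi et al. [1] also prove lower bounds for analyzers of this kind, for vector inputs.

## 3 The Privacy of a Randomly Placed Interval

This section contains the core of the privacy analysis. We will prove $(O(\varepsilon),\delta)$-DP and then divide $\varepsilon$ by a constant, so we may assume that $\varepsilon$ is small. For a large constant $C$, set

$$\beta=\tfrac14\max\{\varepsilon,1/L\}^2,\qquad M=\Big\lceil\frac{\log(1/\beta)}{\varepsilon}\Big\rceil,\qquad \rho=C\Big(L+\frac1\varepsilon\Big),$$

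$$m=\Big\lfloor\sqrt{\frac n{\rho M}}\Big\rfloor,\qquad K=Mm,\qquad \gamma=\frac{CL}n .$$

By (1), $M=O(n^{1/8})$ and $\rho M=O(n^{1/4})$. Hence $\varepsilon^{-2}\le m\le\sqrt n$ and $K\le n$. Also $M\ge\max\{4,1/\varepsilon\}$.

> **Algorithm 1: Local randomizer.** Input $x\in[0,1]$. Output a first message $a$ and a second message $b$.
>
> With probability $1-\gamma$, act as a *regular* user:
> 1. Round $mx$ without bias to an adjacent integer $\bar x$.
> 2. Draw $r$ uniformly from $\{0,\dots,K-1\}$, and draw a fair bit $c$.
> 3. Set $a=r-\bar x$ and $b=r+c$.
>
> With probability $\gamma$, act as a *blanket* user:
> 1. Draw an end $o$ uniformly from $\{0,K\}$.
> 2. Draw $a$ uniformly from $\{o-2m,\dots,o+2m\}$.
> 3. Set $b=o$ with probability $1-\beta$, and $b=K-o$ otherwise.

### 3.1 The Intuition

Measure lengths in units of $m$. A regular user places an interval of length $x$ at random on a line of length $M$. From the view one can compute the signed number of intervals covering each point. The bits $c$ add independent noise along the line, with variance about $\rho$ per unit length.

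This noise would have to be much larger if the position of the target's interval were known. Since the position is hidden, the likelihood ratio is an average over positions. Up to an error $O(\varepsilon)$, that average depends only on the *total* noise. So only one direction needs further protection: the one that raises the count everywhere at once.

A blanket user with $b=K-o$ moves the counts in exactly this direction. Adding one such user has privacy loss about $\log(1/\beta)$. A regular user moves at most $1/M$ as far, and we show that its loss is $O(\log(1/\beta)/M)=O(\varepsilon)$.

### 3.2 Privacy Analysis of the Noise

Let $X=(X_0,\dots,X_{K-1})$ have independent coordinates $X_j\sim\mathrm{Bin}(N_j,1/2)$, where $N_j\ge\rho m/4$. Let $q$ be its probability mass function. For an integer vector $v$ and an interval $J$ of indices, put

$$Y_j=\frac{4v_j}{N_j}-2,\qquad Y(J)=\sum_{j\in J}Y_j .$$

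Call $J$ *short* if $|J|\le4m$. Call $v$ *$t$-tame* if $|Y_j|\le t/\sqrt m$ for all $j$ and $|Y(J)|\le t$ for all short $J$.

**Lemma 3.1.** *The following hold.*

1. *$X$ is $1$-tame outside a rare event.*
2. *Adding $\pm1_J$ to $v$, for a short $J$, changes every interval sum of $Y$ by at most $\varepsilon$. It takes $1$-tame vectors to $2$-tame vectors.*
3. *If $v$ is $2$-tame and $J$ is any interval, then*
$$q(v\mp1_J)/q(v)=\exp\big(\pm Y(J)+O(\varepsilon|J|/m)\big).$$

*In particular, $X\pm1_J\preceq_{O(1)}X$ for every short $J$.*

*Proof.* At $v=X$, Hoeffding's lemma shows that $Y_j$ is subgaussian with variance proxy $4/N_j\le16/(\rho m)$. For short $J$, the proxy of $Y(J)$ is at most $64/\rho$. Each tameness condition thus fails with probability at most $2e^{-\rho/128}$, which gives (1).

The shift in (2) changes each $Y_j$ by at most $16/(\rho m)$, and each interval sum by at most $64/\rho\le\varepsilon$.

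For (3), coordinate $j$ contributes the factor $(2\pm Y_j)/(2\mp Y_j+4/N_j)$. Its logarithm is $\pm Y_j+O(|Y_j|^3+1/N_j)$. The error is $O(\varepsilon/m)$ because $m\ge\varepsilon^{-2}$ and $\rho\ge1/\varepsilon$. ∎

This gives constant privacy loss at a known position. The next lemma reduces it to $O(\varepsilon)$. Let $I=\{0,\dots,K-m-1\}$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 3.2.** *Let $G$ be an integer random variable with $G\pm1\preceq_{1/\beta}G$. Let $a_1,\dots,a_h$ be uniform on $I$, where $h\ge\sqrt n/12$, and let $\mathcal A$ be their multiset. Suppose that $X,G,a_1,\dots,a_h$ are independent. For $d,z\in\{0,\dots,m+1\}$, define*

$$\Delta_a(j)=1[j<a+d]-1[j<a+z],\qquad F=X+G\mathbf 1 .$$

*Let $P$ be the law of $(\mathcal A,F+\Delta_{a_1})$ and $Q$ the law of $(\mathcal A,F)$. Then $P\preceq_{1+O(\varepsilon)}Q$ and $Q\preceq_{1+O(\varepsilon)}P$.*

*Proof.* Write $\Delta_a=\sigma1_{J_a}$, where $\sigma=\pm1$ and $J_a$ is an interval of length $w=|d-z|\le m+1$. As functions of $v$, put $S_a=\sigma Y(J_a)$ and $S=\sigma\sum_jY_j$. Let $\theta=w/|I|=O(1/M)$.

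*Step 1: only the total noise matters.* We claim that at $v=X$, outside a rare event,

$$\frac1h\sum_{a\in\mathcal A}e^{S_a}=1+\theta S+O(\varepsilon). \tag{2}$$

Split $I$ into residue classes modulo $m+1$. Each class gives at most $M$ disjoint intervals $J_a$, so its variables $S_a$ are independent. Each satisfies $\mathbb Ee^{\rho S_a^2/256}\le\sqrt2$, by subgaussianity. By Markov's inequality, their squares sum to $O((M+L)/\rho)$ except with probability $e^{-4L}$. So, outside a rare event,

$$\frac1{|I|}\sum_{a\in I}S_a^2=O\Big(\frac1\rho+\frac L{\rho M}\Big)=O(\varepsilon).$$

Next, $\sum_{a\in I}S_a$ is a sum of $w$ terms $\sigma Y(I+i)$ with $0\le i\le m$. The complement of $I+i$ consists of at most two short intervals. For $1$-tame $X$ we therefore have

$$\frac1{|I|}\sum_{a\in I}S_a=\theta S+O(1/M).$$

Finally, given a $1$-tame $X$, the average of $e^{S_a}$ over $\mathcal A$ is rarely more than $\varepsilon$ from its average over $I$. This is Hoeffding's inequality, since $h\varepsilon^2/L\to\infty$. Now (2) follows from $|e^u-1-u|\le u^2$ for $|u|\le1$.

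Let $\tilde Q$ be the law of $(\mathcal A,X,G)$ and $\tilde P$ the law of $(\mathcal A,X+\Delta_{a_1},G)$. Let $\mathcal G$ be the event that the middle entry $v$ is $2$-tame and satisfies (2), with a sufficiently large constant. By Lemma 3.1(2), the complement of $\mathcal G$ is rare under both laws.

Given $\mathcal A$, the value $a_1$ is a uniform element of $\mathcal A$. Thus on $\mathcal G$, Lemma 3.1(3) gives

$$\frac{d\tilde P}{d\tilde Q}=\frac1h\sum_{a\in\mathcal A}\frac{q(v-\Delta_a)}{q(v)}=1+\theta S+O(\varepsilon),\qquad \frac{d\tilde P}{d\tilde Q}=O(1). \tag{3}$$

*Step 2: the posterior mean of the total noise is small.* We work under $\tilde Q$. Put

$$R_\pm(f)=\frac{\Pr[F\pm\mathbf 1=f]}{\Pr[F=f]}.$$

Since $F\pm\mathbf 1=X+(G\pm1)\mathbf 1$, we have $F\pm\mathbf 1\preceq_{1/\beta}F$. Applying this to the set $\{R_\pm>2/\beta\}$ shows that the event $R_\pm(F)>2/\beta$ is rare.

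Lemma 3.1(3), with $J$ the whole index set, shows that on $\mathcal G$,

$$e^{|S|}\le e^{O(\varepsilon M)}\,\frac{q(X-\mathbf 1)+q(X+\mathbf 1)}{q(X)} .$$

Summing over the values of $G$ gives $\mathbb E[q(X\mp\mathbf 1)/q(X)\mid F]\le R_\pm(F)$. Moreover $\mathcal A$ is independent of $(X,G)$. By Jensen's inequality, outside a rare event,

$$\mathbb E\big[|S|1_{\mathcal G}\mid\mathcal A,F\big]\le\log\big(1+4e^{O(\varepsilon M)}/\beta\big)=O(\varepsilon M). \tag{4}$$

*Step 3: conclusion.* Let $\Lambda=\mathbb E[1_{\mathcal G}\,d\tilde P/d\tilde Q\mid\mathcal A,F]$. For every event $E$,

$$P(E)=\mathbb E_Q[\Lambda1_E]+O(\delta^2).$$

By (3), $\Lambda=O(1)$ everywhere. By (3), (4) and $\theta=O(1/M)$, outside a rare event we have $\Lambda=\tilde Q(\mathcal G\mid\mathcal A,F)+O(\varepsilon)$. Hence $|P(E)-Q(E)|\le O(\varepsilon)Q(E)+O(\delta^2)$. ∎

## 4 Summation with Two Messages

### 4.1 Upper Bound

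> **Algorithm 2: Analyzer.** Given the first messages $a_i$ and the second messages $b_i$, output
> $$\hat S=\frac1m\left(\frac{\sum_ib_i-\sum_ia_i}{1-\gamma}-\frac n2\right).$$

**Theorem 4.1.** *Assume (1). There is an unbiased $(\varepsilon,\delta)$-DP two-message protocol for summation over $[0,1]$, with $O(\log n)$-bit messages and a summing analyzer, such that*

$$\mathrm{MSE}=O\!\left(\Big(\frac1{\varepsilon^2}+\frac L\varepsilon\Big)\log\min\Big\{\frac2\varepsilon,L\Big\}\right).$$

*Proof.* We analyze Algorithms 1 and 2.

**Accuracy.** For a regular user, $b-a$ has mean $mx+1/2$ and variance at most $1/2$. For a blanket user it has mean zero and second moment $O(m^2+\beta K^2)$. So $\hat S$ is unbiased, with variance

$$O\big(n/m^2+L+L\beta M^2\big).$$

Here $n/m^2=O(\rho M)$. The choice of $\beta$ gives $L\beta M=O(L+1/\varepsilon)$. The variance is therefore $O(\rho M)$, which is the stated bound.

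**Conditioning.** Fix a target user and divide the others into two halves. We give the adversary the following information about the other users.

- It learns who the blanket users are, and their ends $o$.
- For each regular user in the second half, it learns $\bar x$ and $r$. Let $N_j$ count those with $r=j$.
- For each regular user in the first half, it learns $b-a$ and whether $a\in I$. Among those with $a\in I$, let $H$ be a largest group sharing one value $z$ of $b-a$. It learns both messages of the regular first-half users outside $H$.

For every input, a regular user has $a\in I$ with probability $1-1/M$. Given this event, $a$ is uniform on $I$ and independent of $b-a\in\{0,\dots,m+1\}$. So the users in $H$ send independent pairs from the law $\nu^*$ of $(a,a+z)$, where $a$ is uniform on $I$.

By Chernoff's bound, outside a rare event:

- every $N_j$ is at least $\rho m/4$;
- each end has at least $CL/4$ blanket users;
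- $|H|\ge n/(4(m+2))\ge\sqrt n/12$.

Fix such an outcome. Write $\mathrm{View}(\nu)$ for the conditional law of the view when the target's pair has law $\nu$. Let $\nu_x$ be the law of a regular user with input $x$. Split it according to whether $a\in I$:

$$\nu_x=(1-1/M)\,\nu_x^{\rm in}+(1/M)\,\nu_x^{\rm out}.$$

**The interior.** The second messages are determined by the counts $\#\{i:b_i>j\}$ for $0\le j<K$. Apart from known terms, the regular users of the second half contribute the vector $X$ of Section 3. The blanket users contribute $G\mathbf 1$, where $G$ counts those with $b=K$.

If $n_0$ and $n_K$ are the numbers of blanket users at the two ends, then

$$G=\mathrm{Bin}(n_0,\beta)+n_K-\mathrm{Bin}(n_K,\beta).$$

For $T\sim\mathrm{Bin}(N,\beta)$ and $g\le N/2$,

$$\frac{\Pr[T+1=g]}{\Pr[T=g]}=\frac g{N-g+1}\cdot\frac{1-\beta}\beta\le\frac1\beta .$$

The event $T+1>N/2$ is rare when $N\ge CL/4$. Applying this to each of the two binomials gives $G\pm1\preceq_{1/\beta}G$.

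Suppose the target sends $(a_1,a_1+d)$ with $a_1$ uniform on $I$. Let $\mathcal A$ be the multiset of first messages of the target and of $H$. These users contribute $\sum_{a\in\mathcal A}1[j<a+z]+\Delta_{a_1}(j)$ to the $j$th count. The view is thus a randomized function of $(\mathcal A,F+\Delta_{a_1})$, and this function does not depend on $d$. Lemma 3.2, averaged over $d$, gives

$$\mathrm{View}(\nu_x^{\rm in})\preceq_{1+O(\varepsilon)}\mathrm{View}(\nu^*)\preceq_{1+O(\varepsilon)}\mathrm{View}(\nu_x^{\rm in}). \tag{5}$$

**The boundary.** This part has weight $1/M\le\varepsilon$, so a constant factor suffices. We show that

$$\mathrm{View}(\nu_x^{\rm out})\preceq_{O(1)}\mathrm{View}(\nu^*). \tag{6}$$

We change the target's pair in four steps, each costing a constant factor. By Lemma 3.1, moving its second message by at most $4m$ within $\{0,\dots,K\}$ is such a step.

1. Under $\nu_x^{\rm out}$, both messages are within $m$ of the same end $o$, and each value of $a$ has probability at most $1/m$. Move $b$ to $o$. The resulting law is at most $5(\omega_0+\omega_K)$, where $\omega_o$ is the law of $(a,o)$ with $a$ uniform on $\{o-2m,\dots,o+2m\}$.
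2. Replace $\omega_o$ by its conditional law given $a\in I$, an event of probability at least $1/5$. Outside a rare event, at least $CL/8$ blanket users have end $o$ and $b=o$. They send independent samples from $\omega_o$, so Lemma 2.1 applies.
3. Move $b$ from $o$ to $a+z$, a distance of at most $3m+1$.
4. The pair now has law $\nu^*$ conditioned on an event of probability at least $1/M$. Remove this conditioning by Lemma 2.1, using the users in $H$ and $|H|/M\ge30L$.

This proves (6). Together, (5) and (6) give, for all inputs $x,x'$,

$$\mathrm{View}(\nu_x)\preceq_{1+O(\varepsilon)}\mathrm{View}(\nu^*)\preceq_{1+O(\varepsilon)}\mathrm{View}(\nu_{x'}).$$

When the target acts as a blanket user, its messages do not depend on its input. Averaging over this choice and over the conditioning shows that the protocol is $(O(\varepsilon),O(\delta^2))$-DP. Dividing $\varepsilon$ by a constant completes the proof. ∎

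### 4.2 Lower Bound

**Theorem 4.2.** *Assume (1). Every $(\varepsilon,\delta)$-DP two-message protocol with a summing analyzer has*

$$\mathrm{MSE}=\Omega\!\left(\frac L\varepsilon+\frac{\log L}{\varepsilon^2}\right),$$

*even if all inputs are bits.*

Let $(A,B)$ be one user's messages, and write $\mathbb E_x$ for expectation on input $x$. Put $Z=f(A)+f(B)$. If the MSE is at most $V$, the all-zero and all-one datasets give

$$\mathbb E_0Z^2\le V/n,\qquad \mathbb E_1(Z-1)^2\le V/n. \tag{7}$$

So the two values sent on input $0$ nearly cancel. They still nearly cancel after any odd Lipschitz function is applied to each. Both attacks below use this fact, which fails for three messages.

#### 4.2.1 The term $L/\varepsilon$

The first lemma does not involve the analyzer.

**Lemma 4.1.** *Fix a constant $c_1>0$. Consider an $(\varepsilon,\delta)$-DP two-message protocol and a function $\phi$ from messages to $[-1,1]$. If $\mathbb E_1(\phi(A)+\phi(B))^2\ge c_1$, then*

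$$\mathbb E_0(\phi(A)+\phi(B))^2=\Omega\big(L/(\varepsilon n)\big).$$

*Proof.* Let $\eta$ be the left side. We may assume $\eta\le L/(\varepsilon n)=o(1)$. Let $W$ be $\phi(A)+\phi(B)$ minus its mean on input $0$. Then $|W|\le4$ and $\mathbb E_1W^2\ge c_1/2$.

Put $\Phi_x(\tau)=\mathbb E_xe^{\tau W}$ and take $\tau^2=32\varepsilon/c_1$. Since $\mathbb E_1\cosh(\tau W)\ge1+8\varepsilon$, one choice of sign gives $\Phi_1(\tau)\ge1+8\varepsilon$. Both $\Phi_0(\tau)$ and $\Phi_0(2\tau)$ lie in $[1,1+O(\varepsilon\eta)]$, and $\Phi_1(2\tau)=O(1)$.

The statistic $\Psi=\exp(\tau\sum_iW_i)$ is a function of the view. Let $P_0$ and $P_1$ be the laws of the view on $(0,\dots,0)$ and $(1,0,\dots,0)$. Then

$$\varepsilon\le\Phi_0(\tau)^{n-1}\big(\Phi_1(\tau)-e^\varepsilon\Phi_0(\tau)\big)\le\sum_v[P_1(v)-e^\varepsilon P_0(v)]_+\Psi(v)\le\sqrt{\delta\,\mathbb E_{P_1}\Psi^2}.$$

The last step is Cauchy–Schwarz. Thus $\varepsilon^2\le\delta e^{O(1+\varepsilon\eta n)}$. By (1), $\varepsilon^2\ge\delta^{1/4}$, so $\varepsilon\eta n=\Omega(L)$. ∎

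*Proof of the first term.* We may assume $V\le L/\varepsilon$. Take $\phi_r=\sin(rf)$ for $r=1,2$. Since $|\phi_r(A)+\phi_r(B)|\le2|Z|$, this sum has second moment at most $4V/n$ on input $0$.

Put $u=f(A)-1/2$. The same sum is within $2|Z-1|$ of $2\sin(r/2)\cos(ru)$. As $\cos^2u+\cos^22u\ge7/16$ for all $u$, one of the two functions satisfies the hypothesis of Lemma 4.1. Hence $V=\Omega(L/\varepsilon)$. ∎

#### 4.2.2 The term $\log L/\varepsilon^2$

We may assume $\varepsilon\le1/1600$, since otherwise the first term dominates. Put

$$\ell=1/\varepsilon,\qquad V=\max\{\mathrm{MSE},\ell^2\},\qquad \kappa=V/\ell^2 .$$

Suppose for a contradiction that $\kappa\le c\log L$ for a small constant $c$. Then $V/n=o(1)$. Write $\mathbb E_{(k)}$ for expectation on a dataset with $k$ ones.

We seek a statistic that tracks the sum but that no single user can move far. We use Freedman's inequality [8] in the following form. A martingale with increments at most $b$ and total conditional variance at most $V$ rises by $u$ with probability at most $(eV/(bu))^{u/b}$.

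**Lemma 4.2.** *Let $D\ge\ell$. Let $T$ be a function of the multiset of messages that changes by at most $\min\{|Z_i|,D\}$ when the messages of user $i$ are deleted. Put $k=\lceil100(V/D)e^{64\varepsilon D}\rceil$. If $k\le\sqrt n$ and $\mathbb E_{(k)}T-\mathbb E_{(0)}T\ge k/8$, then $L=O(\varepsilon k)$.*

*Proof.* Expose the users one at a time. The value of $T$ with user $i$ deleted is independent of that user. So the $i$th increment of the Doob martingale of $T$ is at most $2D$ and has conditional variance at most $\mathbb EZ_i^2$.

Let $E$ be the event $T\ge\mathbb E_{(0)}T+k/16$. On the all-zero dataset, (7) and Freedman's inequality give

$$\Pr[E]\le\big(8eV/(Dk)\big)^{k/(32D)}\le e^{-2\varepsilon k}.$$

With $k$ ones, the variance of $T$ is at most $V+2k$. Since $k\ge100e^{64}\varepsilon V$ and $\varepsilon^2V\ge1$, Chebyshev's inequality gives $\Pr[E]\ge1/2$. Group privacy now yields

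$$\tfrac12\le e^{-\varepsilon k}+ke^{\varepsilon k}\delta.$$

As $e^{-\varepsilon k}\le1/4$ and $k\le\delta^{-1/2}$, we obtain $L\le2\varepsilon k+3$. ∎

*Proof of the second term.* For integers $j\ge0$, let

$$g_j(v)=\operatorname{sign}(v)\min\{\ell,[\,|v|-j\ell\,]_+\}.$$

These functions are odd and nondecreasing, and they sum to $v$. Put

$$t_j=g_j(f(A))+g_j(f(B))=g_j(f(A))-g_j(-f(B)).$$

Then $\sum_jt_j=Z$, $\sum_j|t_j|=|Z|$ and $|t_j|\le2\ell$. All but at most two of the $t_j$ are multiples of $\ell$.

Let $p_j=\mathbb E_1t_j-\mathbb E_0t_j$. By (7), $\sum_jp_j\ge1/2$ and $\sum_j|p_j|\le2$. Define

$$T_j=\sum_yg_j(f(y))-n\,\mathbb E_0t_j .$$

With $k$ ones, $T_j$ has mean $kp_j$, and $\sum_j\operatorname{Var}T_j\le V+2k$.

Let $k_0=O(\kappa\ell)$ be the value of $k$ in Lemma 4.2 for $D=\ell$, and put $\alpha=\ell/(400k_0)$. Call $j$ *heavy* if $|p_j|>\alpha$, and *light* otherwise. There are at most $2/\alpha=O(\kappa)$ heavy indices.

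*Case 1: the heavy $p_j$ sum to at least $1/4$.* Take $T=\sum_{j\text{ heavy}}T_j$ and $D=4\ell/\alpha=O(\kappa\ell)$. With $k$ ones the mean of $T$ rises by at least $k/4$. The value of $k$ in Lemma 4.2 is $\ell e^{O(\kappa)}$.

*Case 2: the light $p_j$ sum to at least $1/4$.* Let $\psi$ be the triangle wave with period $\ell$ and slopes $\pm1$ such that $\psi(v)=v$ for $|v|\le\ell/4$. Take $T=\sum_{j\text{ light}}\psi(T_j)$. By periodicity, deleting a user changes at most two terms, each by at most $\ell/2$. So we may take $D=\ell$ and $k=k_0$. Since $|\psi(v)-v|\le8v^2/\ell$,

$$\mathbb E_{(k)}T-\mathbb E_{(0)}T\ge\frac k4-\frac8\ell\big(2V+2k+2\alpha k^2\big)\ge\frac k8 .$$

In both cases $k\le\ell e^{O(\kappa)}\le\ell\sqrt L\le\sqrt n$ if $c$ is small. Lemma 4.2 then gives $L=O(\sqrt L)$, a contradiction. So $\kappa>c\log L>1$, and $\mathrm{MSE}=V>c\log L/\varepsilon^2$. ∎

**Corollary 4.3.** *Assume (1). Among two-message protocols with summing analyzers, the optimal MSE is $\Theta(\log\log(1/\delta)/\varepsilon^2)$ when $\varepsilon\le1/\log(1/\delta)$, and $\Theta(\log(1/\delta))$ when $\varepsilon$ is constant.*

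## 5 Beyond Summing Analyzers

With one message, the posterior mean of the sum is itself a summing analyzer [2, Lemma 4.1]. With two messages this fails, because the analyzer may learn something about how the messages are paired. Lemma 4.1 constrains the randomizer alone, however, and so it applies more widely. The proofs for this section are in Appendix A.

We may assume that the randomizer outputs $(A,B)$ in random order, since this does not change the view. Let the input $\mathsf x$ be a uniform bit. For $t>0$, define

$$\Gamma(t)=\max_{U,W}\big|\mathbb E\big[e^{-it\mathsf x}\langle U(A),W(B)\rangle\big]\big|,$$

where $U$ and $W$ map messages to unit vectors in a finite-dimensional complex inner product space. This measures how well the phase $e^{it\mathsf x}$ can be recovered by processing the two messages separately.

**Lemma 5.1.** *Assume (1). There is a constant $c>0$ such that every $(\varepsilon,\delta)$-DP two-message protocol satisfies $\Gamma(t)\le1-ct^2L/(\varepsilon n)$ for all $0<t\le1$.*

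An analyzer *uses $s$ bits of memory* if it reads the shuffled messages once, in order, and keeps $s$ bits between consecutive messages. It may know its position in the stream, and it may use unlimited randomness and computation.

**Theorem 5.1.** *Assume (1), and consider an $(\varepsilon,\delta)$-DP two-message protocol for summing bits.*

1. *If the output is always congruent to $\sum_yf(y)$ modulo some fixed real $q\ge\sqrt n$, then $\mathrm{MSE}=\Omega(L/\varepsilon)$.*
2. *If the analyzer uses $s\ge1$ bits of memory and $s+2\le cL/\varepsilon$, then $\mathrm{MSE}=\Omega(L/(\varepsilon s))$.*

For example, take $\varepsilon=1$ and $\delta=n^{-\omega(1)}$. The curator has constant error, but no two-message protocol whose analyzer uses $O(\log n)$ bits does.

## 6 Conclusion

At high privacy, two anonymous messages bring the error of real summation within a factor $\log\log(1/\delta)$ of the central optimum. For summing analyzers this factor is necessary. Both bounds come from viewing a pair of messages as an interval. Long intervals can protect short ones, but only if they are long enough, and hiding them requires noise along their whole length.

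The main open question is whether an unrestricted analyzer can do better. It also remains to close the factor $\log(1/\varepsilon)$ at intermediate privacy levels. We have not optimized constants or evaluated the protocol numerically.

## A Proofs

### A.1 Proof of Lemma 5.1

Take optimal $U,W$. Multiply $U$ by a phase so that the expectation is real and equal to $\Gamma(t)=1-\xi$. Then

$$\mathbb E\|U(A)-e^{it\mathsf x}W(B)\|^2=2\xi,$$

and the same holds with $A$ and $B$ exchanged. We may assume $\xi/t^2\le L/(\varepsilon n)=o(1)$.

Let $j=\lceil1/t\rceil$, so that $jt\in[1,2]$. Define

$$\Theta(y)=\frac16\bigoplus_{r\in\{j,2j\}}\big(U(y)^{\otimes r}-W(y)^{\otimes r}\big),$$

which has norm at most $1/2$. Unit vectors satisfy $\|u^{\otimes r}-v^{\otimes r}\|\le r\|u-v\|$. So, up to an error of mean square $O(\xi/t^2)$ on either input,

$$\Theta(A)+\Theta(B)=\frac16\bigoplus_{r\in\{j,2j\}}(e^{irt\mathsf x}-1)\big(W(A)^{\otimes r}+W(B)^{\otimes r}\big).$$

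The right side vanishes on input $0$. On input $1$, we have $|e^{irt}-1|^2\ge0.9$ for both values of $r$. With $\zeta=\langle W(A),W(B)\rangle^j$, the squared norm is then at least

$$\frac{0.9}{36}\big(4+2\operatorname{Re}\zeta+2\operatorname{Re}\zeta^2\big)\ge\frac1{25},$$

because $\operatorname{Re}\zeta^2\ge2(\operatorname{Re}\zeta)^2-1$. Therefore

$$\mathbb E_0\|\Theta(A)+\Theta(B)\|^2=O(\xi/t^2),\qquad \mathbb E_1\|\Theta(A)+\Theta(B)\|^2=\Omega(1). \tag{8}$$

Now regard $\Theta$ as a real vector. Draw a standard Gaussian vector $\Xi$ and put $\phi(y)=\sin\langle\Xi,\Theta(y)\rangle$. For vectors $u,v$ of norm at most $1/2$,

$$\tfrac14\|u+v\|^2\le\mathbb E_\Xi\big(\sin\langle\Xi,u\rangle+\sin\langle\Xi,v\rangle\big)^2\le\|u+v\|^2 . \tag{9}$$

The upper bound holds because sine is odd and $1$-Lipschitz. For the lower bound, let $\chi(u)=\mathbb E[\Xi\sin\langle\Xi,u\rangle]=ue^{-\|u\|^2/2}$. By Bessel's inequality, the middle term is at least $\|\chi(u)+\chi(v)\|^2$. The map $\chi$ is odd, and on the ball of radius $1/2$ its Jacobian is symmetric with eigenvalues at least $1/2$. This proves (9).

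By (8) and (9), the quantity $\mathbb E_1(\phi(A)+\phi(B))^2$ has mean $\Omega(1)$ over $\Xi$. It is at most $4$, so it is $\Omega(1)$ with constant probability. By Markov's inequality, some such $\Xi$ also has $\mathbb E_0(\phi(A)+\phi(B))^2=O(\xi/t^2)$. Lemma 4.1 gives $\xi/t^2=\Omega(L/(\varepsilon n))$. ∎

### A.2 Proof of Theorem 5.1

Give the users independent uniform bits with sum $S$. If the MSE is $V$, then for all $t$,

$$1-t^2V/2\le\big|\mathbb Ee^{it(\hat S-S)}\big|. \tag{10}$$

*Part 1.* Take $t=2\pi/q$. The right side of (10) equals $|\mathbb Ee^{it(f(A)+f(B)-\mathsf x)}|^n$. This is at most $\Gamma(t)^n\le e^{-ct^2L/\varepsilon}$. Since $t^2L/\varepsilon=o(1)$, we get $V=\Omega(L/\varepsilon)$.

*Part 2.* We use the semidefinite programming argument behind the product theorems of [6, 14]. Let $H_{ab}=\mathbb E[e^{-it\mathsf x}1\{A=a,B=b\}]$. The number $\Gamma(t)$ is the value of a semidefinite program over Gram matrices with unit diagonal, and this program is strictly feasible. Its dual gives nonnegative weights $\lambda_a,\lambda'_b$ with total sum $\Gamma(t)$ such that, for all complex vectors $u,v$,

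$$\operatorname{Re}\sum_{a,b}H_{ab}u_a\bar v_b\le\sum_a\lambda_a|u_a|^2+\sum_b\lambda'_b|v_b|^2.$$

Optimizing over the phase and relative scale of $u$ and $v$ gives probability vectors $p,p'$ with

$$\Big|\sum_{a,b}H_{ab}u_a\bar v_b\Big|\le\Gamma(t)\,\|u\|_{L^2(p)}\|v\|_{L^2(p')} .$$

Operator norms multiply under tensor products. So the same inequality holds for $H^{\otimes k}$, with $\Gamma(t)^k$ and the product measures.

Generate the shuffled order by giving each message an independent uniform time in $[0,1]$. Call a user *split* if exactly one of its messages arrives before time $1/2$. The number $k$ of split users has law $\mathrm{Bin}(n,1/2)$. Condition on the times, on the analyzer's coins, and on the inputs and messages of the users who are not split.

The memory state at time $1/2$ is now a function of the $k$ early messages of the split users. Let $u_w$ be the indicator that this state equals $w$. Given $w$, the value $e^{it\hat S}$ is a function of modulus one of the $k$ late messages. The conditional expectation of $e^{it(\hat S-S)}$ therefore has modulus at most

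$$\Gamma(t)^k\sum_w\|u_w\|_{L^2(p^{\otimes k})}\le2^{s/2}\,\Gamma(t)^k,$$

where we used $\sum_w\|u_w\|^2=1$. Averaging over $k$ and applying Lemma 5.1 and (10),

$$1-\frac{t^2V}2\le2^{s/2}\Big(\frac{1+\Gamma(t)}2\Big)^n\le2^{s/2}e^{-ct^2L/(2\varepsilon)} .$$

Take $t^2=(s+2)\varepsilon/(cL)\le1$. The right side is then at most $1/2$, so $V\ge1/t^2=\Omega(L/(\varepsilon s))$. ∎
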